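# Limits of Learning from Imperfect Observations: a Short Proof for the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that multinomial data are recorded by a device that can err, and that prior beliefs are described by the imprecise Dirichlet model. When do the records tell us anything about the next outcome? Piatti, Zaffalon and Trojani answered this question in terms of the zeros of the emission matrix. We give a short proof of their theorem, including both directions of its two equivalences. All its statements follow from one fact: an event has positive lower predictive probability exactly when the records guarantee that it has already occurred. The proof of this fact uses only the Dirichlet rule of succession and the inequality $P(E\mid F)\le P(E)/P(F)$.

**Keywords.** Imprecise Dirichlet model, rule of succession, emission matrix, vacuous predictive probabilities.

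## 1 Introduction

Consider independent draws from a finite alphabet with unknown chances. The symbols drawn, called *ideal*, are hidden, and we see only possibly corrupted copies, called *actual*. Can we learn about the next ideal symbol if we start from ignorance? With perfect copies, Walley's *imprecise Dirichlet model* (IDM) [6], recalled in Section 2, lets us do so. Piatti, Zaffalon and Trojani [3, Theorem 1] showed that the model learns nothing about the next symbol once every kind of error has positive probability. They also determined exactly when an upper probability falls below one, and when a lower probability rises above zero.

Their proof expresses the posterior as a mixture of Dirichlet densities and follows the weights of the mixture in two different limits. Later, with Hutter, they obtained a sufficient condition for vacuity under general near-ignorance priors, through a concentration argument [4, 5]; see also the thesis [2]. That condition covers emission matrices without zeros, but not every case of the original theorem.

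In Section 3 we prove the whole theorem without computing the posterior given the actual symbols. To show that a lower probability is zero, it suffices to find one ideal dataset that accounts for the observations and avoids the event. Taking prior weight away from the event can only make this dataset more probable. The probability of the observations therefore stays away from zero while that of the event vanishes. The same argument handles random emission matrices (Section 3.5) and prediction of the next actual symbol (Section 4).

## 2 The Imprecise Dirichlet Model

Let $\mathcal X=\{x_1,\dots,x_k\}$, with $k\ge2$. Given the chances $\theta=(\theta_1,\dots,\theta_k)$, the ideal symbols $\mathrm X_1,\mathrm X_2,\dots$ are independent, and each equals $x_j$ with probability $\theta_j$. Fix $s>0$. The IDM consists of the Dirichlet priors, with densities proportional to $\prod_j\theta_j^{st_j-1}$, indexed by

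$$\mathcal T:=\Big\{\mathbf t=(t_1,\dots,t_k)\;\Big|\; t_j>0,\ \sum_j t_j=1\Big\}.$$

We write $P_{\mathbf t}$ for probabilities under the prior with index $\mathbf t$. Lower and upper probabilities $\underline P$ and $\overline P$, conditional or not, are the infimum and supremum over $\mathbf t\in\mathcal T$.

The only property of these priors that we need is the classical *rule of succession*, or Pólya urn rule [1, 6]. If $\mathbf x\in\mathcal X^n$, $n\ge0$, lists the first $n$ ideal symbols and has counts $(a_1,\dots,a_k)$, then

$$P_{\mathbf t}(\mathrm X_{n+1}=x_j\mid\mathbf x)=\frac{a_j+st_j}{n+s}.\tag{1}$$

To check it, take the Dirichlet integral $\int\prod_r\theta_r^{\alpha_r-1}d\theta=\prod_r\Gamma(\alpha_r)/\Gamma(\sum_r\alpha_r)$ over the simplex, with $\alpha_r=a_r+st_r$. The left side of (1) is the factor by which this integral changes when $\alpha_j$ is raised by one. Since $\Gamma(z+1)=z\Gamma(z)$, that factor is $\alpha_j/\sum_r\alpha_r$.

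The ideal symbols are identically distributed. Hence, by the case $n=0$, each of them lies in a set $A\subseteq\mathcal X$ with prior probability $t_A:=\sum_{x_j\in A}t_j$.

## 3 The Imprecise Dirichlet Model with Errors of Observation

Instead of the ideal dataset $\mathbf x\in\mathcal X^N$ we observe an actual dataset $\mathbf o\in\mathcal X^N$, and we wish to predict $\mathrm X:=\mathrm X_{N+1}$. The observational mechanism acts on $\mathbf x$ alone, so that

$$P_{\mathbf t}(\mathbf o,\mathbf x,\mathrm X\in A)=P(\mathbf o\mid\mathbf x)\,P_{\mathbf t}(\mathbf x,\mathrm X\in A),\tag{2}$$

where $P(\mathbf o\mid\mathbf x)$ does not depend on $\mathbf t$.

In the model of [3], each ideal symbol $x_r$ is independently recorded as $x_j$ with probability $\lambda_{jr}$. Thus $P(\mathbf o\mid\mathbf x)$ is a product of entries of the *emission matrix* $\Lambda=(\lambda_{jr})$, one for each position. As in [3], no row of $\Lambda$ is zero.

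### 3.1 Explanations of the Observed Dataset

**Definition 1.** *An ideal dataset $\mathbf x$ is an* explanation *of $\mathbf o$ if $P(\mathbf o\mid\mathbf x)>0$.*

An explanation exists because no row of $\Lambda$ is zero. By (1), every ideal dataset has positive probability. Hence $P_{\mathbf t}(\mathbf o)>0$ for all $\mathbf t\in\mathcal T$.

**Lemma 1.** *Let $A$ be a nonempty proper subset of $\mathcal X$. Then $\underline P(\mathrm X\in A\mid\mathbf o)>0$ if and only if every explanation of $\mathbf o$ contains a symbol of $A$.*

*Proof.* Suppose that every explanation $\mathbf x$ contains a symbol of $A$. Then (1) gives $P_{\mathbf t}(\mathrm X\in A\mid\mathbf x)\ge 1/(N+s)$ for each of them. By (2), $P_{\mathbf t}(\mathrm X\in A\mid\mathbf o)$ is a weighted average of these numbers, so it is at least $1/(N+s)$ for every $\mathbf t$.

Suppose instead that some explanation $\mathbf y$ contains no symbol of $A$. We have

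$$P_{\mathbf t}(\mathrm X\in A\mid\mathbf o)\;\le\;\frac{P_{\mathbf t}(\mathrm X\in A)}{P_{\mathbf t}(\mathbf o)}\;\le\;\frac{t_A}{P(\mathbf o\mid\mathbf y)\,P_{\mathbf t}(\mathbf y)}.\tag{3}$$

Starting from any $\mathbf t\in\mathcal T$, scale the coordinates in $A$ down towards zero, and add the weight removed to a fixed coordinate outside $A$. The numerator $t_A$ tends to zero. The last denominator is positive and does not decrease, because by the chain rule $P_{\mathbf t}(\mathbf y)$ is a product of $N$ factors (1), each with $x_j\notin A$. Hence $\underline P(\mathrm X\in A\mid\mathbf o)=0$. □

### 3.2 Conditions for Vacuous Predictive Probabilities

We can now prove the main theorem of [3].

**Theorem 1** (Piatti, Zaffalon and Trojani). *Let $\mathbf o$ have counts $(n_1,\dots,n_k)$, and let $i\in\{1,\dots,k\}$.*

1. *If $\Lambda$ has no zero entry, then $\overline P(\mathrm X=x_i\mid\mathbf o)=1$ and $\underline P(\mathrm X=x_i\mid\mathbf o)=0$.*

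2. *$\overline P(\mathrm X=x_i\mid\mathbf o)<1$ if and only if some $j$ has $n_j>0$ and $\lambda_{ji}=0$.*

3. *$\underline P(\mathrm X=x_i\mid\mathbf o)>0$ if and only if some $j$ has $n_j>0$, $\lambda_{ji}\ne0$ and $\lambda_{jr}=0$ for all $r\ne i$.*

*Proof.* Since $P(\mathbf o\mid\mathbf x)$ is a product, explanations can be chosen one position at a time. So an explanation avoiding $A$ exists exactly when every observed symbol $x_j$ has $\lambda_{jr}>0$ for some $x_r\notin A$. Lemma 1 therefore says that

$$\underline P(\mathrm X\in A\mid\mathbf o)>0\iff\text{some } j \text{ has } n_j>0 \text{ and } \lambda_{jr}=0 \text{ for all } x_r\notin A.$$

For $A=\mathcal X\setminus\{x_i\}$ this is Statement 2, because $\underline P(\mathrm X\ne x_i\mid\mathbf o)=1-\overline P(\mathrm X=x_i\mid\mathbf o)$. For $A=\{x_i\}$ it is Statement 3, where $\lambda_{ji}\neq0$ is automatic because row $j$ is not zero. If $\Lambda$ has no zero entry, both conditions fail, which gives Statement 1. □

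### 3.3 Examples

The first example makes the bound (3) explicit. The second shows a case that the general condition of [4, 5] does not cover.

**Example 1.** As in [3, Example 1], take $k=s=N=2$ and $\mathbf o=(x_1,x_1)$, and let each symbol be misread with probability $\varepsilon\in(0,1)$. The explanation $\mathbf y=(x_2,x_2)$ avoids $x_1$. It has $P(\mathbf o\mid\mathbf y)=\varepsilon^2$ and $P_{\mathbf t}(\mathbf y)=t_2(1+2t_2)/3$. For $t_1\le1/2$, inequality (3) gives

$$P_{\mathbf t}(\mathrm X=x_1\mid\mathbf o)\le 3t_1/\varepsilon^2,$$

so the lower probability is zero. At $\varepsilon=0$ the dataset $\mathbf y$ ceases to be an explanation, which accounts for the discontinuity found in [3].

**Example 2.** Take $k=3$, $\mathbf o=(x_2,x_3)$ and

$$\Lambda=\begin{pmatrix}1/3&0&0\\1/3&1&0\\1/3&0&1\end{pmatrix}.$$

The dataset $\mathbf o$ explains itself and avoids $x_1$, so $\underline P(\mathrm X=x_1\mid\mathbf o)=0$. To give this conclusion, the condition of [5, Sect. 4.1] requires the likelihood to be positive wherever $\theta_1$ attains its minimum. Here the likelihood is $(\theta_1/3+\theta_2)(\theta_1/3+\theta_3)$, which vanishes at $(0,1,0)$.

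### 3.4 Discussion

Several ingredients come from [3]. They are the averaging argument in the first half of Lemma 1, the construction of a dataset one position at a time, and the insight that extreme priors cause vacuity by attributing the data to errors. The simplification lies in two changes.

First, inequality (3) replaces the evaluation of limits. The proof in [3] derives a closed form for the probability of each ideal dataset, and then a mixture representation of the posterior. It writes the predictive probability as a ratio of two sums of $k^N$ terms, and determines which terms survive as $t_i\to1$ and as $t_i\to0$. In (3) the whole numerator is bounded by $t_A$, and a single term of the denominator is kept. That term need not be evaluated, since it moves in the right direction.

Second, Lemma 1 concerns a set of categories. The upper probability of a category is then handled through its complement, and the three statements need no separate arguments.

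The general route of [4, 5] first shows that suitable priors concentrate near the extrema of a function, and then transfers this concentration to the posteriors. It applies to many more sets of priors than Lemma 1. For Theorem 1 neither step is needed, and by Example 2 the resulting condition would have to be supplemented. Necessary and sufficient conditions for the IDM also appear in [5, Sect. 4.3]. We have not examined the proof of that subsection or the proofs in [2], so our comparison is with the two arguments just described.

### 3.5 The Case of Random Emission Matrices

Lemma 1 does not use the product form of $P(\mathbf o\mid\mathbf x)$. It holds for any mechanism satisfying (2) under which $\mathbf o$ has an explanation.

**Corollary 1.** *Let the $N$ observations use emission matrices $\Lambda_1,\dots,\Lambda_N$, drawn from a fixed joint distribution independently of $\theta$ and the ideal symbols. Suppose that, with positive probability, all their entries are nonzero. Then $\underline P(\mathrm X=x_i\mid\mathbf o)=0$ and $\overline P(\mathrm X=x_i\mid\mathbf o)=1$ for every $i$.*

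*Proof.* Each $P(\mathbf o\mid\mathbf x)$ is the expectation of a nonnegative product that is positive with positive probability. So every ideal dataset is an explanation. Apply Lemma 1 to $\{x_i\}$ and to its complement. □

This includes fixed matrices with positive entries and random matrices with a joint density, the situations studied in [3, Sect. 3.5].

## 4 Prediction at the Actual Level

Return to a fixed emission matrix, and let $\mathrm O$ be the actual symbol produced from $\mathrm X$.

**Corollary 2.** *If $\Lambda$ has no zero entry, then for every $j$,*

$$\underline P(\mathrm O=x_j\mid\mathbf o)=\min_r\lambda_{jr},\qquad \overline P(\mathrm O=x_j\mid\mathbf o)=\max_r\lambda_{jr}.$$

*Proof.* The probability $P_{\mathbf t}(\mathrm O=x_j\mid\mathbf o)=\sum_r\lambda_{jr}P_{\mathbf t}(\mathrm X=x_r\mid\mathbf o)$ is a weighted average of the entries of row $j$. By Statement 1 of Theorem 1, any one of the weights can be brought arbitrarily close to one. □

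For two categories and a symmetric error probability $0<\varepsilon<1/2$, the bounds are $\varepsilon$ and $1-\varepsilon$ whatever the data. This is Theorem 5 of [3], whose proof is only sketched there.

## 5 Conclusions

We have derived the theorem of Piatti, Zaffalon and Trojani, at full strength, from one dichotomy. If every explanation of the data contains a symbol of $A$, the lower predictive probability of $A$ is at least $1/(N+s)$. If some explanation avoids $A$, it is zero. The observational mechanism enters this dichotomy only through the set of explanations. This is why vacuity depends on the positions of the zeros of the emission matrix and not on the size of the error probabilities.
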